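# The trade-off between factorizations and back-solves in semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interior-point methods for semidefinite programming factorize a new Schur complement matrix at every iteration. The boundary point method factorizes one matrix and then needs many more iterations. We study the exchange rate between these two resources. The methods considered are deterministic, start from a central point, and access the constraints only through products and through Schur complement solves with arbitrary positive definite weights.

Suppose that such a method reduces the gap by a factor $2^L$ on all problems of order $n$ with $m$ constraints, using $R$ factorizations and $K$ products and solves. Suppose also that $m$ and $n(n+1)/2-m$ are at least $K/c$, where $c>0$ is a small absolute constant. We prove that $RK\ge cnL^2$ if $K\le cn$, and that $L=O((R+1)\log n)$ if $K\le cn^2/(R+1)^2$.

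A smoothed and periodically rescaled boundary point method matches the first bound up to a constant factor, once $K$ exceeds a constant multiple of $\sqrt n\,L$. It matches the second when $n^{1+\delta}\le K\le n^{2-\delta}$ and $L\le n^{\delta/4}$, for fixed $\delta>0$.

**Key words:** semidefinite programming, boundary point method, interior-point methods, Schur complement, lower complexity bounds

## 1 Introduction

### 1.1 Motivations

Let $\mathcal S_n$ be the space of symmetric matrices of order $n$. It has dimension $N=n(n+1)/2$ and carries the trace inner product, with norm $\|\cdot\|$. For a surjective linear map $\mathcal A:\mathcal S_n\to\mathbb R^m$, consider the semidefinite program (SDP) and its dual

$$\min\{\langle C,X\rangle:\ \mathcal AX=b,\ X\succeq0\},\qquad \max\{b^\top y:\ Z=C-\mathcal A^*y\succeq0\}.\tag{1}$$

When $m$ is large, the main expense of many solvers is to form and factorize $m\times m$ matrices $\mathcal{AHA}^*$, where $\mathcal H$ is a positive definite operator on $\mathcal S_n$. Solving a further system with an available factor is much cheaper.

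The two main families of algorithms use this fact in opposite ways. Short-step interior-point methods reduce the gap by a factor $2^L$ with $O(\sqrt n\,L)$ factorizations and about as many solves [NN94]. The boundary point method [PRW06], which Malick, Povh, Rendl and Wiegele [MPRW09] placed in a general class of regularization methods, factorizes only $\mathcal{AA}^*$. Its version with one inner iteration is an alternating direction method [WGY10]. It is locally linearly convergent under strict complementarity [KJY25], at a rate that depends on the instance.

The experiments of [MPRW09] show that giving up refactorization can pay off. We ask what it costs in the worst case: how many solves must be spent for each factorization saved?

Several intermediate strategies are known. Corrector steps reuse a factor a few times [Meh92, Gon96]. Low-rank updates amortize its cost, for linear programs [Kar84] and for SDP [JKL+20, HJS+22, SZ26b]. Splitting methods have been applied to barrier subproblems [LMYZ21], and first-order methods have been combined with rescaling [PS17, XF24].

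The published lower bounds that we know treat the two families separately. Some concern first-order methods, which cannot solve weighted systems [NY83, Nem92, OX21]. Others concern interior-point methods with prescribed steps or neighborhoods [TY96, DNT08, AGV22]. They do not say what an arbitrary method can achieve with a given number of factorizations.

The main contributions of this paper are lower bounds on this trade-off and an algorithm that attains them in two ranges of the parameters. The lower bounds hold for deterministic methods in the access model described below. They place no restriction on the iterates, on the positive definite weights, or on the computation done between two accesses.

The next subsection states the results. Section 2 presents the algorithm. Section 3 describes how an adversary can answer a weighted solve while leaving the optimal value undetermined. Section 4 derives the two lower bounds, and Section 5 discusses their scope.

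### 1.2 Counting factorizations

**Instances.** Suppose that a point of the central path of (1) is known. A congruence, a scaling and a shift of $y$ then reduce the data to

$$C=I,\qquad b=\mathcal AI.\tag{2}$$

We assume (2) throughout, so an instance is just a map $\mathcal A$. The pair $X=Z=I$ is feasible, and the optimal value lies in $[0,n]$. We assume $1\le m<N$ and set

$$M=\min\{m,N-m\}.$$

**Methods.** A method knows $n$ and $m$. It learns about $\mathcal A$ through three kinds of *operations*, whose arguments it chooses:

$$F\mapsto\mathcal AF,\qquad y\mapsto\mathcal A^*y,\qquad(\mathcal H,d)\mapsto(\mathcal{AHA}^*)^{-1}d.$$

The *weight* $\mathcal H$ may be any self-adjoint positive definite operator on $\mathcal S_n$. Answers are exact. All other computation is free, including eigenvalue decompositions.

An *$(R,K)$-method* is a deterministic method that performs at most $K$ operations, involving at most $R$ distinct weights. Thus $R$ counts factorizations, and old factors may be kept and reused. For an integer $L\ge1$, a method *gains $L$ bits* if it returns an interval of length at most $2^{-L}n$ that contains the optimal value. A feasible pair with duality gap at most $2^{-L}n$ provides such an interval.

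The model contains the boundary point method and the usual first-order methods. It also contains interior-point methods with the primal, dual, HKM or Nesterov–Todd direction, with any step rule and any number of correctors. Conjugate gradients preconditioned by earlier factors are included too.

**Theorem 1.1** (Upper bound)**.** *There is an absolute constant $\kappa\ge1$ such that, for all integers $R,L\ge1$, some $(R,K)$-method with*

$$K\le\kappa\,R\,2^{L/R}\Big(1+n\min\{1,L/R\}^2\Big)$$

*returns a strictly feasible pair with gap at most $2^{-L}n$. In particular, $K\le2\kappa(R+nL^2/R)$ when $R\ge L$.*

**Theorem 1.2** (Lower bounds)**.** *There is an absolute constant $c\in(0,1)$ with the following property. Suppose that an $(R,K)$-method gains $L$ bits on all instances with $\mathcal{AA}^*=I$.*

*(i) If $K\le c\min\{n,M\}$, then $\min\{R,K\}\cdot K\ge c\,nL^2$.*

*(ii) If $K\le c\min\{M,\ n^2/(R+1)^2\}$, then $L\le(5R+6)\log_2n$.*

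When $\mathcal{AA}^*=I$, we have $\mathcal{AHA}^*+\sigma I=\mathcal A(\mathcal H+\sigma\,\mathrm{Id})\mathcal A^*$. So the lower bounds also cover regularized systems with $\mathcal H\succeq0$ and $\sigma>0$, such as those of semismooth Newton methods [ZST10].

For problems with many constraints, the two theorems give the following picture.

**Corollary 1.3** (Number of factorizations)**.** *Fix $\delta\in(0,1/2)$. Let $n$ be large, $N/4\le m\le3N/4$ and $L\le n^{\delta/4}$. Let $R^*$ be the least $R$ for which some $(R,K)$-method gains $L$ bits. Then:*

| budget of operations | factorizations needed |
|---|---|
| $K<c\sqrt n\,L$ | no number suffices |
| $6\kappa\sqrt n\,L\le K\le cn$ | $R^*=\Theta(nL^2/K)$ |
| $n^{1+\delta}\le K\le n^{2-\delta}$ | $R^*+1=\Theta(1+L/\log n)$ |

*The constants in the last row depend on $\delta$.*

*Proof.* The first row and the lower bound in the second follow from Theorem 1.2(i). For the upper bound in the second row, take $R=\lceil4\kappa nL^2/K\rceil\ge L$. Then $2\kappa nL^2/R\le K/2$ and $2\kappa R\le16\kappa^2nL^2/K\le K/2$.

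In the last row, either $R\ge L$, or $R+1\le n^{\delta/4}$ and Theorem 1.2(ii) applies. For the upper bound, take $R=\lceil2L/(\delta\log_2n)\rceil$ in Theorem 1.1. This uses $O(Rn^{1+\delta/2})$ operations. □

In the second row, performing $j$ solves per factorization thus saves a factor of order $\sqrt j$ in the number of factorizations, and no use of these solves saves more.

## 2 Upper bound: a rescaled regularization algorithm

The algorithm works in phases. Each phase factorizes one matrix and multiplies a centering parameter $\mu$ by $r^2$, where $r\in(0,1)$ is fixed. We set

$$\eta=r^2/20,\qquad D=1+n(1-r)^2.$$

A strictly feasible pair $(X,Z)$ is called *$\mu$-centered* if the eigenvalues $s_i$ of $XZ/\mu$ satisfy

$$s_i\ge\tfrac34,\qquad\sum_i(s_i-1-\ln s_i)\le D.\tag{3}$$

We have $s-1-\ln s\ge(\sqrt s-1)^2$ and $s\le2+2(\sqrt s-1)^2$. Hence such a pair satisfies

$$\sum_i(\sqrt{s_i}-1)^2\le D,\qquad\langle X,Z\rangle\le(2n+2D)\mu\le6n\mu.\tag{4}$$

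### 2.1 Inner algorithm

We replace the positive part of a real number $u$ by a shifted form of the smoothing function of [CH93]:

$$p(u)=\eta+\tfrac12\Big(u+\sqrt{u^2+4(r-\eta)^2}\Big).$$

We also put $h(u)=\sqrt{u^2+4(r-\eta)^2}-2(r-\eta)\ge0$. Write $p=p(u)$, $q=p(-u)$ and $h=h(u)$. Then $p,q>\eta$ and $(p-\eta)(q-\eta)=(r-\eta)^2$. Direct calculation gives

$$p-q=u,\quad p+q=2r+h,\quad pq=r^2+\eta h,\quad(p-r)^2=(p-\eta)h,\quad u^2\le h^2+4h.\tag{5}$$

These functions act on symmetric matrices through the eigenvalues.

**Algorithm 2.1** (One phase)**.**

Given a $\mu$-centered pair $(X,Z)$, write $X=GG^\top$. Define $\tilde{\mathcal A}W=\mathcal A(GWG^\top)$ and $\tilde C=G^\top CG/\mu$. Set $Y=0$.

For $k=0,1,\dots$:

1. Compute $P=p(Y)$ and $Q=p(-Y)$.
2. Solve $\tilde{\mathcal A}\tilde{\mathcal A}^*y=b+\tilde{\mathcal A}(\tilde C-P-Q)$, and set $E=Q+\tilde{\mathcal A}^*y-\tilde C$.
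3. If $\|E\|\le\eta/8$, return $G(P+E)G^\top$ and $\mu G^{-\top}(Q-E)G^{-1}$.
4. Update $Y\leftarrow\frac{k+1}{k+2}(Y+2E)$.

The matrix in Step 2 is $\mathcal{AHA}^*$ with $\mathcal HW=XWX$. A phase therefore uses one weight, and three operations per iteration.

With $p(u)=\max\{u,0\}$ and the update $Y\leftarrow Y+E$, the iteration would be Algorithm 5.1 of [MPRW09] with $t=1$, applied to the scaled data. Step 4 is instead a Halpern–Peaceman–Rachford step, as in [ZYS22]. Scaling a first-order method at a central point is studied in [XF24].

Call $(X',Z')$ *affine feasible* if $\tilde{\mathcal A}X'=b$ and $Z'\in\tilde C+\operatorname{range}\tilde{\mathcal A}^*$. Any two such pairs satisfy

$$\langle X'-X'',Z'-Z''\rangle=0.\tag{6}$$

The pair $(P+E,Q-E)$ is affine feasible by Step 2. So is $(I,S)$, where $S=G^\top ZG/\mu$ has the eigenvalues $s_i$.

The next lemma compares these two pairs. A related comparison between the slack matrices at the two ends of a run of Newton steps is used in [SZ26b].

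**Lemma 2.2** (A priori bound)**.** *Let $Y\in\mathcal S_n$ be any matrix for which Steps 1 and 2 give $\|E\|\le\eta/8$. Then $\operatorname{tr}h(Y)\le14D$ and $\|Y\|\le16D$.*

*Proof.* We first show that, for $s\ge3/4$ and $w=\sqrt s-1$,

$$(1-p)(s-1)\le h/2+(1-r)^2+4w^2.\tag{7}$$

The left side is positive in only two cases.

If $p<1<s$, then $|p-r|\le\sqrt h$ by (5). The left side is at most $w^2+2w(1-r)+2w\sqrt h$, and Young's inequality gives (7).

If $s<1<p$, then $(p-1)^2\le ph$ by (5), so $p-1\le h+\sqrt h$. Moreover $1-s\le\min\{1/4,2|w|\}$. The left side is at most $h/4+2|w|\sqrt h\le h/2+4w^2$.

Put $\bar h=\operatorname{tr}h(Y)$ and $e=\|E\|\le1/160$. The squared inner products between the eigenvectors of $Y$ and those of $S$ form a doubly stochastic matrix. So (7) and (4) give

$$\langle I-P,S-I\rangle\le\bar h/2+5D.$$

We also have $\|S-I\|\le D+2\sqrt D\le3D$ by (4), and $\|Y\|\le\bar h+2$ by (5).

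By (5), $\langle P-I,Q-I\rangle=n(1-r)^2-(1-\eta)\bar h$. Applying (6) to $(P+E,Q-E)$ and $(I,S)$ then yields

$$(1-\eta)\bar h=n(1-r)^2+\langle I-P,S-I\rangle-\langle E,Y\rangle-\langle E,S-I\rangle-e^2.$$

Hence $(\frac12-\eta-e)\bar h\le(6+5e)D$. Since $\eta\le1/20$, we get $\bar h\le14D$, and then $\|Y\|\le16D$. □

We use the following result [Lie21, Theorem 2.1]. Let $T$ be a nonexpansive map of a Euclidean space with a fixed point $Y^*$. Let $Y_0=0$ and $Y_{k+1}=\frac{k+1}{k+2}T(Y_k)$. Then $\|T(Y_k)-Y_k\|\le2\|Y^*\|/(k+1)$.

**Proposition 2.3** (Progress of one phase)**.** *Algorithm 2.1 stops after at most $\lceil2560D/r^2\rceil$ iterations and returns an $r^2\mu$-centered pair.*

*Proof.* Define $T(Y)=Y+2E=(P+E)-(Q-E)$. By (6), the change of $T(Y)$ between two arguments has the same norm as the change of $(P+E)+(Q-E)=2rI+h(Y)$. The scalar function $h$ is 1-Lipschitz, so $Y\mapsto h(Y)$ is 1-Lipschitz in the Frobenius norm. Thus $T$ is nonexpansive.

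To find a fixed point, minimize

$$\langle S-\eta I,W\rangle-(r-\eta)^2\ln\det(W-\eta I)$$

over $W\succ\eta I$ with $\tilde{\mathcal A}W=b$. The point $I$ is feasible and $S\succ\eta I$, so a minimizer $W$ exists. Its optimality condition says that $W$ and $W'=\eta I+(r-\eta)^2(W-\eta I)^{-1}$ form an affine feasible pair. For $Y^*=W-W'$ we get $P=W$, $Q=W'$ and $E=0$.

Lemma 2.2 gives $\|Y^*\|\le16D$. So $\|E\|\le16D/(k+1)$ at iteration $k$, which proves the bound on the number of iterations.

At termination, $P+E\succeq\frac78P$ and $Q-E\succeq\frac78Q$. Since $PQ\succeq r^2I$, the eigenvalues $s_i'$ of $(P+E)(Q-E)/r^2$ are at least $49/64>3/4$.

The matrices $P^{-1/2}EP^{-1/2}$ and $Q^{-1/2}EQ^{-1/2}$ have norm at most $1/8$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/8$, together with $\det(PQ/r^2)\ge1$, we obtain

$$\sum_i(s_i'-1-\ln s_i')\le\frac{\eta\bar h}{r^2}-\Big\langle E,\ \frac Y{r^2}+P^{-1}-Q^{-1}\Big\rangle+\frac1{32}.$$

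The matrix paired with $E$ has eigenvalues $u\eta h/(r^2pq)$. Their moduli are at most $h/r^2$, because $\eta|u|\le\eta(2r+h)\le pq$. So the sum is at most

$$\frac{9\eta}{8r^2}\cdot14D+\frac1{32}\le D.\qquad\square$$

### 2.2 Outer algorithm

*Proof of Theorem 1.1.* One operation gives $b=\mathcal AI$. Choose $r$ with $r^{2R}=2^{-L-3}$, and run $R$ phases from the $1$-centered pair $(I,I)$. By (4), the final gap is at most $2^{-L}n$.

The number of operations is $O(RD/r^2)$. Here $r^{-2}\le8\cdot2^{L/R}$ and $1-r\le\min\{1,2L/R\}$, which gives the stated bound. □

## 3 Lower bounds: certificates

As in the resisting-oracle method of [NY83], an adversary answers the operations without fixing $\mathcal A$ in advance. It maintains two semidefinite matrices. One shows that the optimal value could still be small, and the other that it could still be large.

A method that gains one bit has $K\ge1$. Indeed, the optimal value is $0$ if $I\in\ker\mathcal A$, and $n$ if $I\in\operatorname{range}\mathcal A^*$. Taking $c\le1/6$, we may therefore assume $6\le6K\le M$.

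### 3.1 States

A *state* consists of two subspaces $\mathcal U\perp\mathcal V$ of $\mathcal S_n$ and two matrices $\hat X,\hat Z\succeq0$ such that

$$\xi:=\hat X-I\perp\mathcal U,\qquad\zeta:=\hat Z-I\perp\mathcal V.$$

Its *defect* is $\Delta=\langle\xi,\zeta\rangle$. Thus

$$n-\operatorname{tr}\hat X-\operatorname{tr}\hat Z=\Delta-\langle\hat X,\hat Z\rangle.\tag{8}$$

The adversary also keeps a linear isometry $J$ from a subspace $\mathcal Y\subset\mathbb R^m$ onto $\mathcal U$. Initially all three subspaces are zero. An instance is *compatible* if

$$\mathcal{AA}^*=I,\qquad\mathcal A^*=J\ \text{ on }\mathcal Y,\qquad\mathcal V\subset\ker\mathcal A.$$

Compatibility does not involve $\hat X$ and $\hat Z$, so the adversary may change them at any time.

A *splitting* of a pair $(\mathcal H,F)$ is a decomposition

$$F=X+\mathcal HZ,\qquad X\perp Z,\quad X\perp\mathcal U+\mathbb R\zeta,\quad Z\perp\mathcal V+\mathbb R\xi.\tag{9}$$

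Adding $Z$ to $\mathcal U$ and $X$ to $\mathcal V$ gives a new state, and $J$ can be extended onto the new $\mathcal U$. We call this *recording* the splitting.

The adversary answers the three operations as follows.

- **Product $\mathcal A^*y$.** If $y\notin\mathcal Y$, add to $\mathcal U$ a unit matrix orthogonal to $\mathcal U+\mathcal V+\mathbb R\xi$, and extend $J$ to $\mathcal Y+\mathbb Ry$. Answer $Jy$.
- **Product $\mathcal AF$.** Record a splitting of $(\mathrm{Id},F)$, and answer $J^{-1}Z$.
- **Solve with $(\mathcal H,d)$.** Obtain $F=Jd$ by the first rule. Record a splitting of $(\mathcal H,F)$, and answer $J^{-1}Z$.

These answers are correct for every instance compatible with the enlarged state. For the third rule, note that $\mathcal{AHA}^*J^{-1}Z=\mathcal{AH}Z=\mathcal AF=d$. Throughout the run, $\dim\mathcal U\le2K$ and $\dim\mathcal V\le K$.

**Proposition 3.1** (Remaining uncertainty)**.** *If the adversary can answer all operations in this way, then the interval returned by a correct method has length at least $\Delta-\langle\hat X,\hat Z\rangle$, evaluated in the final state.*

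*Proof.* Any $m$-dimensional subspace between $\mathcal U$ and $\mathcal V^\perp$ is the range of $\mathcal A^*$ for some compatible instance: extend $J$ isometrically.

Since $6K\le M$, there is such a subspace containing $\zeta$. Then $\hat Z$ is dual feasible, and the optimal value is at least $n-\operatorname{tr}\hat Z$. There is also one orthogonal to $\xi$. Then $\hat X$ is primal feasible, and the value is at most $\operatorname{tr}\hat X$.

The method returns the same interval on both instances, so (8) gives the claim. □

### 3.2 Existence of splittings

A splitting need not exist for the current certificates. The next proposition shows that one exists after a sufficiently large perturbation in directions not yet used. The required size depends only on the defect.

For a subspace $\mathcal T\subset\mathcal S_n$, let $\mathcal H_{\mathcal T}$ denote the compression of $\mathcal H$ to $\mathcal T$.

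**Proposition 3.2** (Splitting after perturbation)**.** *Consider a state with $\dim\mathcal U+\dim\mathcal V\le3K$, and a subspace $\mathcal T\supset\mathcal U+\mathbb R\zeta$ of dimension at least $6K$. For every $(\mathcal H,F)$ there is a subspace $\mathcal N$ of dimension at most $12K$ with the following property.*

*Let $\alpha,\beta\in\mathcal T\cap\mathcal N^\perp$ satisfy $\hat Z+\alpha\succeq0$, $\hat X+\beta\succeq0$, $\langle\alpha,\beta\rangle=0$ and*

$$\langle\alpha,\mathcal H_{\mathcal T}\alpha\rangle\,\langle\beta,\mathcal H_{\mathcal T}^{-1}\beta\rangle\ge4\Delta^2.\tag{10}$$

*Then replacing $(\hat Z,\hat X)$ by $(\hat Z+\alpha,\hat X+\beta)$ gives a state with the same defect. In this state, $(\mathcal H,F)$ has a splitting with $Z\in\mathcal T$.*

*Proof.* Let a prime denote orthogonal projection onto $\mathcal T$, and put $\mathcal B=\mathcal H_{\mathcal T}^{1/2}$. Define

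$$\mathcal L=\mathcal{BU}+\mathcal B^{-1}\mathcal V'+\operatorname{span}\{\mathcal B\zeta,\ \mathcal B^{-1}\xi',\ \mathcal B^{-1}F'\},\qquad\mathcal N=\mathcal{BL}+\mathcal B^{-1}\mathcal L.$$

Then $\dim\mathcal N\le2(3K+3)\le12K$. The hypothesis gives $\alpha\perp\mathcal V+\mathbb R\xi$ and $\beta\perp\mathcal U+\mathbb R\zeta$. So the perturbed matrices form a state with defect $\Delta$.

The subspaces $\mathcal{BU}$ and $\mathcal B^{-1}\mathcal V'$ are orthogonal. Let $\mathcal W$ be the orthogonal complement of their sum in $\mathcal T$, so that $\dim\mathcal W\ge3$. Decompose

$$\mathcal B^{-1}F'=f_U+f_V+f$$

along these three subspaces.

Let $a_1,a_2$ be the projections of $\mathcal B\zeta$ and $\mathcal B^{-1}\xi'$ onto $\mathcal W$. We have $\mathcal B\zeta\perp\mathcal B^{-1}\mathcal V'$ and $\mathcal B^{-1}\xi'\perp\mathcal{BU}$. Hence $\langle a_1,a_2\rangle=\Delta$.

The matrices $\tilde\alpha=\mathcal B\alpha$ and $\tilde\beta=\mathcal B^{-1}\beta$ are orthogonal to $\mathcal L$ and to each other. They therefore lie in $\mathcal W$ and are orthogonal to $a_1$, $a_2$ and $f$. For real $s,t$, condition (10) gives

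$$\begin{aligned}\|s(a_1+\tilde\alpha)+t(a_2+\tilde\beta)\|^2&=\|sa_1-ta_2\|^2+4st\Delta+s^2\|\tilde\alpha\|^2+t^2\|\tilde\beta\|^2\\&\ge\|sa_1-ta_2\|^2.\end{aligned}$$

So the linear form

$$s(a_1+\tilde\alpha)+t(a_2+\tilde\beta)\ \longmapsto\ \langle f,sa_1-ta_2\rangle$$

is well defined and has norm at most $\|f\|$. Represent it by an element of its domain, and add a suitable element of $\mathcal W$ orthogonal to that domain. This gives $w\in\mathcal W$ with

$$\|w\|=\|f\|,\qquad\langle f-w,a_1+\tilde\alpha\rangle=0,\qquad\langle f+w,a_2+\tilde\beta\rangle=0.$$

Set

$$Z=\mathcal B^{-1}\Big(f_U+\frac{f+w}2\Big),\qquad X=F-\mathcal HZ.$$

Then $X'=\mathcal B\big(f_V+\frac{f-w}2\big)$. By construction, $X\perp\mathcal U$ and $Z\perp\mathcal V$. The three properties of $w$ give, in order, $X\perp Z$, $X\perp\zeta+\alpha$ and $Z\perp\xi+\beta$. □

## 4 Lower bounds: adversaries

It remains to supply many perturbations that satisfy (10) and keep the certificates semidefinite.

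### 4.1 A supply of perturbations

If $g_1,\dots,g_t$ are orthonormal with sum $z$, then $zz^\top-\sum_i g_ig_i^\top\succeq-I$. Adding one more vector changes this matrix by a term of squared norm $2t$. A group of $t$ vectors thus yields a perturbation of squared norm of order $n$ for every $n/t$ further vectors.

We will start a new group for each new weight. Then $R$ weights and $K$ operations consume about $Rt+Kn/t$ of the $n$ available dimensions. This is the origin of the product $RK$.

**Lemma 4.1** (Perturbations)**.** *Let $\gamma=2^{-29}$, and let $k,\rho\ge1$ be integers with $k\rho\le\gamma n$. Consider at most $k$ rounds and a list of weights. The list may grow between rounds, at most $\rho-1$ times, and never has more than $\gamma n$ members. Round $i$ presents a weight $\mathcal H_i$ from the list and a subspace $\mathcal N_i$ of dimension at most $\gamma n$.*

*Without knowing later rounds, one can choose traceless $\alpha_i,\beta_i\perp\mathcal N_i$ such that, for all $i,j$,*

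$$\langle\alpha_i,\beta_j\rangle=0,\qquad\sum_{l\le i}\alpha_l\succeq-I,\qquad\sum_{l\le i}\beta_l\succeq-I,$$

$$\langle\alpha_i,\mathcal H_i\alpha_i\rangle\,\langle\beta_i,\mathcal H_i^{-1}\beta_i\rangle\ge(200n)^2.$$

*Proof.* Note that $n\ge1/\gamma$.

*Step 1: a selection principle.* Let $\psi$ be a positive semidefinite quadratic form on $\mathbb R^n$ with eigenvalues at most $\sigma$, where $\sigma>0$, and with $\operatorname{tr}\psi\ge\sigma n/16$. Take a subspace of dimension $d\ge31n/32$. Let $g$ be a random unit vector in it, whose coordinates in an orthonormal basis are independent and uniform on $\{\pm d^{-1/2}\}$.

The restriction of $\psi$ to the subspace retains at least half of the trace. So $\psi(g)$ has mean at least $\operatorname{tr}\psi/(2n)$. Its variance is at most $2\sigma^2/d$. Chebyshev's inequality gives

$$\Pr\big[\psi(g)<\operatorname{tr}\psi/(4n)\big]\le2^{14}/n.$$

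Consequently, given fewer than $2^{-14}n$ such forms, some unit vector $g$ of the subspace satisfies $\psi(g)\ge\operatorname{tr}\psi/(4n)$ for all of them.

*Step 2: replacing weights by projectors.* Split an eigenbasis of a weight $\mathcal H$ at a median eigenvalue $\lambda$. This gives complementary orthogonal projectors $\Pi^+,\Pi^-$ on $\mathcal S_n$, of rank at least $(N-1)/2\ge n^2/4$, with

$$\mathcal H\succeq\lambda\Pi^+,\qquad\mathcal H^{-1}\succeq\lambda^{-1}\Pi^-.\tag{11}$$

Let $\mathcal P$ be the set of these projectors for the current list.

Write $z\circ g=zg^\top+gz^\top$, so that $\|z\circ g\|^2=2\|z\|^2\|g\|^2+2(z^\top g)^2$. For $\Pi\in\mathcal P$ define the quadratic form

$$\varphi_\Pi(z)=\sum_{j=1}^n\|\Pi(z\circ e_j)\|^2.$$

Its eigenvalues are at most $2n+2\le3n$, and its trace is $4\operatorname{rank}\Pi\ge n^2$.

*Step 3: the construction.* Put $t=\lfloor n/(256\rho)\rfloor\ge n/(512\rho)$ and $q=2^{21}\rho$. We choose orthonormal vectors one at a time and assign them to groups. Two groups are active, one for the $\alpha_i$ and one for the $\beta_i$. They are replaced by empty groups in the first round and whenever the list has grown. The sum $z$ of an active group will satisfy

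$$\varphi_\Pi(z)\ge n\|z\|^2/4\qquad\text{for all }\Pi\in\mathcal P.\tag{12}$$

In round $i$, let $\Pi^\pm$ be the projectors of $\mathcal H_i$, and start from $\alpha=0$. Add $t+q$ vectors to the first active group if it is empty, and $q$ vectors otherwise. Adding $g$ means

$$\alpha\leftarrow\alpha+z\circ g,\qquad z\leftarrow z+g.$$

The final $\alpha$ is $\alpha_i$. We impose three kinds of linear conditions on $g$:

- $g$ is orthogonal to all vectors chosen earlier, in any group;
- $z\circ g\perp\mathcal N_i+\mathbb R\,\Pi^+\alpha$;
- $g$ is orthogonal to $z$ with respect to each form $\varphi_\Pi$, $\Pi\in\mathcal P$.

The whole construction uses at most $2(\rho t+kq)\le n/64$ vectors. So there are at most $n/64+3\gamma n+1\le n/32$ conditions.

If $z\ne0$, the form $g\mapsto\|\Pi^+(z\circ g)\|^2$ has eigenvalues at most $4\|z\|^2$. By (12), its trace is at least $n\|z\|^2/4$. Step 1 applies to this form and to the at most $2\gamma n$ forms $\varphi_\Pi$. It provides a unit vector $g$ that satisfies the linear conditions and

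$$\varphi_\Pi(g)\ge n/4\quad(\Pi\in\mathcal P),\qquad\|\Pi^+(z\circ g)\|^2\ge\|z\|^2/16.$$

The last inequality is trivial when $z=0$. Thus (12) is preserved, and $\|\Pi^+\alpha\|^2$ increases by at least $\|z\|^2/16$. During the last $q$ additions we have $\|z\|^2\ge t$. Hence

$$\|\Pi^+\alpha_i\|^2\ge qt/16\ge200n.$$

We construct $\beta_i$ in the same way, using the second group and $\Pi^-$. The product bound then follows from (11).

Each $z\circ g$ is traceless. The $\alpha_i$ and the $\beta_j$ are supported on orthogonal subspaces of $\mathbb R^n$. Finally, $\sum_{l\le i}\alpha_l$ is the sum, over its groups, of the matrices $zz^\top-\sum gg^\top$. It is therefore $\succeq-I$, and the same holds for the $\beta_l$. □

### 4.2 Recentering the certificates

Lemma 4.1 starts from certificates that are both multiples of the identity in suitable coordinates. When its supply is exhausted, a quadratically regularized barrier problem restores this situation. Only a constant fraction of the defect is lost.

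**Lemma 4.2** (Recentering)**.** *Suppose that a state has $\Delta>0$ and $\langle\hat X,\hat Z\rangle\le\Delta/32$. Let $\mu=\Delta/(64n)$. Then there is a state $(\mathcal U,\mathcal V,X,Z)$ with $XZ=\mu I$ whose defect $\Delta'$ satisfies*

$$\tfrac9{16}\Delta=36n\mu\le\Delta'\le100n\mu.$$

*Proof.* Minimize

$$\operatorname{tr}Z-\mu\ln\det Z+\tfrac12\Delta s^2\qquad\text{over}\quad s\in\mathbb R,\ u\in\mathcal U,\quad Z=I+s\zeta+u\succ0.$$

The point $(s,u)=(0,0)$ is feasible and the sublevel sets are compact, so a minimizer exists. With $X=\mu Z^{-1}$, its optimality conditions are

$$X-I\perp\mathcal U,\qquad\langle X-I,\zeta\rangle=s\Delta.$$

We also have $Z-I\perp\mathcal V$. So we obtain a state, with $\Delta'=s^2\Delta$. Since all four matrices are semidefinite,

$$(s-1)^2\Delta=\langle Z-\hat Z,X-\hat X\rangle\le n\mu+\langle\hat X,\hat Z\rangle\le\tfrac3{64}\Delta.$$

Therefore $3/4\le s\le5/4$. □

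### 4.3 Methods with few operations

*Proof of Theorem 1.2(i).* Take $c=\gamma/24$. We may replace $R$ by $\min\{R,K\}$. Suppose that $K\le c\min\{n,M\}$ and $RK<cnL^2$. Set

$$k=\lfloor2K/L\rfloor+1,\qquad\rho=\lfloor2R/L\rfloor+2.$$

Then $k\rho\le4RK/L^2+8K\le\gamma n$.

Divide the run into epochs. An epoch ends after $k$ operations, or after $\rho-1$ operations that use a weight for the first time, whichever comes first. The number of completed epochs is at most $K/k+R/(\rho-1)<L$. So at most $L$ epochs are started.

The adversary begins with $\hat X=\hat Z=0$, for which $\Delta=n$. At the start of each epoch it applies Lemma 4.2. Write the resulting certificates as

$$\hat Z=\mathcal GI,\qquad\hat X=\mu(\mathcal G^*)^{-1}I,\qquad\text{where }\mathcal GW=GWG^\top.$$

The adversary then starts Lemma 4.1 afresh. The list consists of the operators $\mathcal G^*\mathcal{HG}$, where $\mathcal H$ is the identity or any weight seen so far. It has at most $K+1\le\gamma n$ members.

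When a splitting of $(\mathcal H,F)$ is needed, take $\mathcal N$ from Proposition 3.2 with $\mathcal T=\mathcal S_n$. Play one round with the weight $\mathcal G^*\mathcal{HG}$ and the subspace $\mathcal G^*\mathcal N+\mathcal G^{-1}\mathcal N$, whose dimension is at most $24K\le\gamma n$. Use the perturbations

$$\alpha=\mathcal G\alpha_i,\qquad\beta=\mu(\mathcal G^*)^{-1}\beta_i.$$

They are orthogonal to $\mathcal N$ and to each other, and they keep the certificates semidefinite. The left side of (10) is at least $(200n\mu)^2\ge4\Delta^2$. So the splitting exists.

The defect is constant during the epoch, and

$$\langle\hat X,\hat Z\rangle=\mu\Big\langle I+\sum\beta_i,\ I+\sum\alpha_i\Big\rangle=n\mu\le\Delta/32.$$

Hence Lemma 4.2 applies again at the start of the next epoch.

In the final state,

$$\Delta-\langle\hat X,\hat Z\rangle\ge\tfrac{31}{32}\big(\tfrac9{16}\big)^Ln>2^{-L}n.$$

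By Proposition 3.1, the method does not gain $L$ bits. □

### 4.4 Methods with few factorizations

When $K$ exceeds $n$, a vector of $\mathbb R^n$ has too few degrees of freedom to avoid $\mathcal N$. We use whole diagonal blocks instead, and give up a polynomial factor of the defect for each new weight.

*Proof of Theorem 1.2(ii).* Let $d=\lceil28\sqrt K\rceil$. Since $c\le1/900$, we have $1+(R+1)d\le n$. Reserve the first coordinate and $R+1$ disjoint blocks of $d$ further coordinates.

The adversary starts with $\hat X=0$ and $\hat Z=I-e_1e_1^\top$, so that $\Delta=1$. It *opens* one block for the identity weight at the beginning, and one for each other weight when that weight first appears.

Let $\mathcal T$ be spanned by $e_1e_1^\top$ and the symmetric matrices supported on a single open block. We maintain

$$\mathcal U+\mathbb R\zeta\subset\mathcal T,\qquad\langle\hat X,\hat Z\rangle=0.$$

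Since $\dim\mathcal T\ge6K$, the unit matrices needed for the products $\mathcal A^*y$ can be chosen in $\mathcal T$. On unopened blocks, $\hat Z=I$ and $\hat X=0$.

*Opening a block for $\mathcal H$.* Consider the matrices $S$ supported on the block with

$$-I\preceq S\preceq I,\qquad\operatorname{tr}S=0,\qquad S\perp\mathcal V.$$

They form a nonempty compact convex set. Let $S$ be an extreme point, viewed as a $d\times d$ matrix, and let $f$ be the number of its eigenvalues in $(-1,1)$.

We have $f(f+1)/2\le K+1$. Otherwise $S$ could be moved in two opposite directions on the corresponding eigenspace, as in the rank argument of [Pat98]. Hence $f\le2\sqrt K$. Since $\operatorname{tr}S=0$, the eigenspaces $E_\pm$ for the eigenvalues $\pm1$ have dimension at least $d/2-f\ge d/4$.

Let $\mathcal E_\pm$ be the space of symmetric matrices supported on $E_\pm$. Its dimension is at least $d^2/32>24K$. Let $\lambda_\pm$ be a median eigenvalue of the compression of $\mathcal H$ to $\mathcal E_\pm$. Replacing $S$ by $-S$ if necessary, assume $\lambda_+\ge\lambda_-$.

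With $P_-$ the orthogonal projector onto $E_-$, update

$$\hat Z\leftarrow\hat Z+S,\qquad\hat X\leftarrow\hat X+xP_-,\qquad\text{where }x=\frac{(1-n^{-5})\Delta}{\dim E_-}.$$

This gives a state, because $S\perp\mathcal V$ and the elements of $\mathcal U$ vanish on the new block. The new $\hat Z$ vanishes on $E_-$, so $\langle\hat X,\hat Z\rangle=0$ still holds.

By (8), the defect has been multiplied by $n^{-5}$. It never increases afterwards, so $x\ge n^4\Delta/2$ from now on.

*Splitting $(\mathcal H,F)$.* Use the block opened for $\mathcal H$, and take $\mathcal N$ from Proposition 3.2. Half the dimension of $\mathcal E_\pm$ exceeds $\dim\mathcal N$. We can therefore choose $\alpha\in\mathcal E_+$ and $\beta\in\mathcal E_-$, both orthogonal to $\mathcal N$, with

$$\|\alpha\|=\frac1K,\quad\langle\alpha,\mathcal H\alpha\rangle\ge\lambda_+\|\alpha\|^2,\qquad\|\beta\|=\frac xK,\quad\langle\beta,\mathcal H\beta\rangle\le\lambda_-\|\beta\|^2.$$

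They are orthogonal to each other. The Cauchy–Schwarz inequality gives $\langle\beta,\mathcal H_{\mathcal T}^{-1}\beta\rangle\ge\|\beta\|^2/\lambda_-$. So the left side of (10) is at least $(x/K^2)^2$. This is at least $4\Delta^2$, because $K\le n^2/2$.

When the block was opened, $\hat Z$ became $2I$ on $E_+$ and $\hat X$ became $xI$ on $E_-$. At most $K$ perturbations of the above sizes keep both semidefinite, and $\langle\hat X,\hat Z\rangle$ remains zero. Proposition 3.2 thus provides a splitting with $Z\in\mathcal T$, and the invariants are preserved.

The final defect is at least $n^{-5(R+1)}$. Proposition 3.1 gives $2^{-L}n\ge n^{-5(R+1)}$, which is the claim. □

## 5 Conclusions and perspectives

In the second row of Corollary 1.3, the optimal methods lie on the curve $RK\asymp nL^2$. Short-step interior-point methods are at one end of it, and Algorithm 2.1 covers all of it by varying $r$. Beyond this range, raising the budget from $n^{1+\delta}$ to $n^{2-\delta}$ operations changes $R^*+1$ by only a constant factor.

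For methods that factorize a single matrix, as the boundary point method does, Theorem 1.2 gives two limits within our model. Gaining one bit takes $\Omega(\min\{n,M\})$ operations in the worst case. Gaining more than $11\log_2n$ bits takes $\Omega(M)$ operations. For $m\le N/2$, this is, up to a constant, the cost of reading every constraint matrix. No choice of regularization parameter, inner solver or stopping rule avoids these limits.

The results have restrictions. The lower bounds do not cover randomized methods, or methods that inspect the entries of $\mathcal A$ or of a factor, such as those of [SZ26a, SZ26b]. The hard instances need not be sparse. The constants are far from optimized, and we have not tested Algorithm 2.1 numerically.

Two questions remain open here. The first is whether randomization improves the trade-off when $m$ is of order $n^2$. The second is the exact order of $R^*$ for $cn<K<n^{1+\delta}$.
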